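\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\head}[1]{\smallbreak\noindent\textup{\textbf{#1}}\ \ }
\newcommand{\pt}[1]{\smallbreak\noindent\textup{#1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\intercal}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\rs}{\varrho_{\mathsf s}}
\newcommand{\rc}{\varrho_{\mathsf c}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
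\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}

\title{Stabilization by a Scalar Baseline:\\ Off-Policy Relative TD Learning and Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative temporal-difference methods subtract one scalar, the baseline, from each temporal difference. They were designed to reduce variance at large discount factors, and their stability theory with function approximation concerns on-policy evaluation. This paper determines what a baseline can achieve off-policy, where the standard algorithms may diverge.

For policy evaluation a baseline removes the instability. Take any linear function class that contains the constants and has a unique TD solution modulo constants. For almost every scaling and offset of the basis functions, there is a linear baseline under which off-policy TD(0) converges to that solution. The optimal asymptotic covariance is retained, and a baseline giving convergence can be found on-line without a model.

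For Q-learning there is a threshold. Each model and training policy has a critical discount factor, given by a variational formula. Below it, the empirical baseline of Sakha, Kamalapurkar and Meyn stabilizes every basis. Above it, there is an open set of bases for which no baseline, linear or not, stabilizes the mean flow. A second threshold governs convergence. When it exceeds one, mean-square error and policy loss are bounded uniformly in the discount factor, average cost included.

\head{Keywords:} reinforcement learning; off-policy learning; Q-learning; pole assignment.
\end{abstract}

\section{Introduction}
\label{s:intro}

The setting is a finite Markov Decision Process (MDP). At time $n$ the state is $X_n\in\sX$, the input is $U_n\in\sU$, and the cost is $c(Z_n)$, where $Z_n=(X_n,U_n)\in\sZ=\sX\times\sU$. For a function $v$ on $\sX$ write $Pv(z)=\E[v(X_{n+1})\mid Z_n=z]$.

Evaluation and control are treated together. For each state $x$, fix a finite non-empty set $\cP(x)$ of pmfs on $\sU$. A policy $\phi$ is \emph{admissible} if $\phi(\cdot\mid x)\in\cP(x)$ for every $x$. For $g\colon\sZ\to\R$ denote
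\[
g_\phi(x)=\sum_u\phi(u\mid x)\,g(x,u),\qquad \ul g(x)=\min_{\phi\ \text{admissible}}g_\phi(x).
\]
Given a discount factor $\gamma\in[0,1]$, the goal is to approximate a function $H$ that satisfies, for some constant $\eta$,
\begin{equation}
H+\eta=c+\gamma P\ul H .
\label{e:BE}
\end{equation}
For $\gamma<1$ the solutions are the discounted Q-function plus constants. For $\gamma=1$ this is the average-cost equation. We speak of \emph{TD learning} when each $\cP(x)$ is a singleton, and of \emph{Q-learning} when $\cP(x)$ consists of all point masses.

\subsection{Relative TD methods}

The approximations are linear: $Q^\theta=\theta^\T\psi$ with $\psi\colon\sZ\to\R^d$. Data are generated by a fixed randomized training policy $\breve\phi$, which need not be admissible. The steady-state pmf of $Z_n$ is $\varpi$, and $\bar\psi=\varpi(\psi)$. Every algorithm in this paper has the form
\begin{equation}
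\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\,[\cD_{n+1}(\theta_n)-b_n]\,\psi(Z_n),\\
\cD_{n+1}(\theta)&=c(Z_n)+\gamma\,\ul Q^\theta(X_{n+1})-Q^\theta(Z_n),
\end{aligned}
\label{e:alg}
\end{equation}
with $\alpha_n=\alpha_1n^{-\rho}$, $\alpha_1>0$ and $1/2<\rho\le1$. The scalar $b_n$ is the \emph{baseline}. Subtracting it amounts to shifting the cost function by a constant, which does not affect the optimal policy.

The standard algorithms have $b_n=0$. Relative Q-learning \cite{devmey22} uses $b_n=\delta\,\mu(Q^{\theta_n})$ for a pmf $\mu$ on $\sZ$ and a weight $\delta>0$. Sakha, Kamalapurkar and Meyn \cite{skm26} studied this rule for on-policy TD learning with linear function approximation. They showed that a poor choice of $\mu$ can destroy stability, while $\mu=\varpi$ never does. We use their empirical baseline in the form
\begin{equation}
b_n=\delta\,\bar\psi_n^\T\theta_n,\qquad \bar\psi_n=\frac1n\sum_{i<n}\psi(Z_i),\quad \bar\psi_0=0 .
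\label{e:emp}
\end{equation}

On-policy TD learning is stable to begin with. Off-policy, the standard algorithms can diverge \cite{bai95,tsivan97,mehmey26}. The question addressed here is whether a baseline can \emph{create} stability.

\subsection{The baseline as a control input}

Let $\bar f(\theta)=\E[\cD_1(\theta)\psi(Z_0)]$, with expectation in steady state. A baseline that varies on the time scale of the parameter leads to the \emph{controlled mean flow}
\begin{equation}
\frac{d}{dt}\vartheta_t=\bar f(\vartheta_t)-b_t\,\bar\psi .
\label{e:flow}
\end{equation}
This is a control system with one input. Any locally integrable function $t\mapsto b_t$ is called a \emph{baseline input}. A negative result for all baseline inputs covers nonlinear feedback, memory, and full knowledge of the model.

In \cite{devmey22} the input is used to move one eigenvalue, the one that vanishes as $\gamma\uparrow1$. For TD learning it turns out to reach all of them.

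\head{Contributions}

\head{$\bullet$} \emph{Off-policy TD learning.} Theorem~\ref{t:TD} gives a necessary and sufficient condition for a stabilizing baseline to exist. The condition holds with probability one once the basis functions are randomly scaled and shifted, which leaves the function class unchanged. No relation between the training and target policies is required. By Theorem~\ref{t:TDconv}, the limit and the asymptotic covariance do not depend on the baseline, modulo constants.

\head{$\bullet$} \emph{Q-learning.} The extension to Q-learning is left for future work in \cite{skm26}. Theorems~\ref{t:Q} and~\ref{t:converse} settle it for every model under a fixed training policy, except at the critical discount factors themselves. If each basis can be stabilized by a baseline designed for it, then the single rule \eqref{e:emp} stabilizes them all.

\head{$\bullet$} \emph{Accuracy.} Below the threshold for convergence, Theorem~\ref{t:bias} bounds the loss of the learned policy by the distance from $H$ to the function class. No factor $1/(1-\gamma)$ appears.

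\head{Literature}
Baselines entered Q-learning through the average-cost algorithm of \cite{abb01}. Their effect on discounted problems is studied in \cite{devmey22,naik24}. With function approximation, on-policy theory is found in \cite{tsivan99a,skm26,tian26}. Off-policy, the tabular results of \cite{blaser26,antrobius26} treat the rank-one term as a possible cause of instability, and \cite{antrobius26} shows that it can be one. Experiments in \cite{bhatt19} indicate that shifting the features affects off-policy stability.

Established remedies for off-policy divergence change the direction of the update \cite{sutton09,devmey17,limlee23}, reweight the samples \cite{sutton16}, add a target network with regularization or truncation \cite{zhang21,chen23}, or restrict the representation \cite{ghosh20}. We know of no earlier general result in which a shift of the cost suffices.

The classical condition for convergence of linear Q-learning is that of \cite{melo08}. If it is to hold for every basis, then $\gamma^2$ must be smaller than every action probability, so it excludes large discount factors. Training with a nearly greedy policy gives bounded estimates \cite{meyn23}, but the limit need not be unique \cite{mehmey26}.

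Several tools used here are borrowed. The Hautus test and pole assignment are textbook control theory \cite{sontag98}. The switching rule \eqref{e:switch} is a randomized form of the universal controllers of \cite{mar85,fubar86}. Lemma~\ref{l:distinct} is essentially the theorem of \cite{choi12}. The monotonicity argument for Theorem~\ref{t:Q} follows \cite{tsivan99b,melo08}, and its thresholds extend the Dirichlet form bound of \cite{skm26}.

\head{Organization}
Section~\ref{s:main} states the results. Section~\ref{s:ex} works out an example and estimates the thresholds. Open questions are listed in Section~\ref{s:conc}, and the proofs are in the appendix.

\section{Main Results}
\label{s:main}

The following assumptions are used.

\head{(A0)} $|\sX|,|\sU|\ge2$, the chain $\{Z_n\}$ is irreducible and aperiodic, and $p:=\min_{x,u}\breve\phi(u\mid x)>0$.

\head{(A1)} The smallest eigenvalue $\lambda_0$ of $\varpi(\psi\psi^\T)$ is positive.

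\smallskip
For functions on $\sZ$, the inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|_\varpi$, the covariance, the variance and the standard deviation $\sd$ are all taken under $\varpi$. When the first basis function is constant we write
\[
\psi=(1;\chi),\qquad \theta=(r;w),\qquad Q^\theta=r+w^\T\chi,\qquad\bar\chi=\varpi(\chi).
\]
The greedy policy depends only on $w$.

\subsection{Off-policy TD learning: stability and asymptotic variance}

\head{(A2)} There is one admissible policy $\phi$, the basis is $\psi=(1;\chi)$, and the matrix
\[
\tA=\Cov(\chi,\ \gamma P\chi_\phi-\chi)
\]
is invertible.

\smallskip
Denote $w^*=-\tA^{-1}\Cov(\chi,c)$. For $\gamma<1$, invertibility of $\tA$ means exactly that the TD equation $\bar f(\theta)=0$ has a unique solution, and $w^*$ is its second block. Under (A1), invertibility fails for at most $d-1$ values of $\gamma$.

The vector field $\bar f$ is now affine, with Jacobian $\bar A$. The linear baseline $b_n=k^\T\theta_n$ replaces $\bar A$ by
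\[
\bar A_k=\bar A-\bar\psi k^\T .
\]
Equivalently, $b_n=\mu(Q^{\theta_n})$ for a \emph{signed} measure $\mu$ with $\mu(\psi)=k$.

\begin{theorem}[A baseline stabilizes off-policy TD]
\label{t:TD}
Suppose that \textup{(A0)} and \textup{(A2)} hold, with $\gamma\in[0,1]$.

\pt{(i)} The following are equivalent:
\begin{itemize}
\item[\textup{(a)}] From each initial condition, some baseline input in \eqref{e:flow} gives $w_t\to w^*$.
\item[\textup{(b)}] $v^\T\bar\chi\ne0$ for each left eigenvector $v$ of $\tA$ whose eigenvalue has non-negative real part.
\item[\textup{(c)}] $\bar A_k$ is Hurwitz for some $k\in\R^d$.
\end{itemize}

\pt{(ii)} Replace each $\chi_i$ by $s_i\chi_i+o_i$. For Lebesgue-almost every $(s,o)\in\R^{d-1}\times\R^{d-1}$, the new basis satisfies \textup{(a)--(c)}. Moreover, every real monic polynomial of degree $d$ is then the characteristic polynomial of some $\bar A_k$.
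\end{theorem}

Some genericity is necessary: if the features are centered, so that $\bar\chi=0$, the baseline has no influence on $w_t$. Signed measures are also necessary. The proof gives
\begin{equation}
\det(-\bar A_k)=(1-\gamma+k_1)\det(-\tA).
\label{e:det}
\end{equation}
A pmf with weight $\delta\ge0$ has $k_1=\delta$, so no such baseline is stabilizing when $\det(-\tA)<0$.

A suitable $k$ can be found without a model, using $O(d)$ memory and $O(d)$ additional arithmetic per sample.

\head{Self-tuning relative TD(0) learning}
Let $K_1,K_2,\dots$ be independent $N(0,I_d)$ vectors, drawn as needed, and let $\tau_1=0$. Run \eqref{e:alg} with
\begin{equation}
b_n=K_j^\T\theta_n\quad(\tau_j\le n<\tau_{j+1}),\qquad
\tau_{j+1}=\inf\{n>\tau_j:\|\theta_n\|>j(1+\|\theta_{\tau_j}\|)\}.
\label{e:switch}
\end{equation}
The parameter is never reset or projected.

\smallskip
To describe the variance, let $\cD^*_{n+1}$ denote $\cD_{n+1}((0;w^*))$ minus its steady-state mean. For the stationary chain define
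\[
\Delta_n=(\chi(Z_n)-\bar\chi)\,\cD^*_{n+1},\qquad \widetilde\Sigma=\sum_{n=-\infty}^{\infty}\E[\Delta_0\Delta_n^\T].
\]

\begin{theorem}[Convergence and variance]
\label{t:TDconv}
Suppose that \textup{(A0)}, \textup{(A2)} and the conditions of Theorem~\ref{t:TD}\,\textup{(i)} hold.

\pt{(i)} Under the rule \eqref{e:switch}, with probability one there are finitely many switches, $\theta_n$ converges, and $w_n\to w^*$.

\pt{(ii)} The same convergence holds for $b_n=k_n^\T\theta_n$ whenever $k_n\to k$ a.s., with $\bar A_k$ Hurwitz.

\pt{(iii)} If $b_n=k^\T\theta_n$ with $\bar A_k$ Hurwitz and $\rho<1$, then the averages $\bar w_n=n^{-1}\sum_{i=1}^nw_i$ satisfy
\begin{equation}
\lim_{n\to\infty}n\,\E[(\bar w_n-w^*)(\bar w_n-w^*)^\T]=\tA^{-1}\widetilde\Sigma\,\tA^{-\T}.
\label{e:cov}
\end{equation}
If $\bar A_k$ is Hurwitz at $\gamma=1$, then the same $k$ serves on an interval $[\gamma_0,1]$ with $\gamma_0<1$, and \eqref{e:cov} is bounded on this interval.
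\end{theorem}

The matrix \eqref{e:cov} does not depend on $k$. For $\gamma<1$ it is the $w$-block of the optimal Polyak--Ruppert covariance for the equation $\bar f(\theta)=0$. Stabilization therefore costs nothing in asymptotic variance.

\subsection{Q-learning: stability and convergence}

We return to general sets $\cP(x)$. Define
\begin{equation}
\rs=\max_g\frac{\Cov(g,P\ul g)}{\Var(g)},\qquad
\rc=\max_{\phi}\max_g\frac{\Cov(g,Pg_\phi)}{\Var(g)},
\label{e:rho}
\end{equation}
where $g$ ranges over non-constant functions on $\sZ$ and $\phi$ over admissible policies. Then $\rs\le\rc$. Neither number depends on the cost, the basis or $\gamma$. For on-policy TD learning both equal one minus the spectral gap of the Dirichlet form of $\{Z_n\}$.

The mean flow for the baseline \eqref{e:emp} has vector field $\bar f_\delta(\theta)=\bar f(\theta)-\delta\bar\psi\bar\psi^\T\theta$.

\begin{theorem}[Stability with the empirical baseline]
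\label{t:Q}
Suppose that \textup{(A0)} and \textup{(A1)} hold. Fix $\eps\in(0,1]$, and use the baseline \eqref{e:emp} with $\delta\ge1/(p\eps)$.

\pt{(i)} If $\gamma\rs\le1-\eps$, then $\bar f_\delta$ has a root, and
\[
\limsup_{n\to\infty}\|\theta_n\|\le\frac{2\|c\|_\varpi}{\eps\sqrt{\lambda_0}}\qquad a.s.
\]

\pt{(ii)} If $\gamma\rc\le1-\eps$, then the root $\theta^*$ is unique and $\theta_n\to\theta^*$ a.s. If also $\rho<1$, or $\rho=1$ and $\alpha_1>2/(\eps\lambda_0)$, then
\[
\E\|\theta_n-\theta^*\|^2\le C\alpha_n,\qquad n\ge1,
\]
with a single constant $C$ for all $\gamma\in[0,1]$ satisfying $\gamma\rc\le1-\eps$.
\end{theorem}

Both thresholds are exact for each model, and no other baseline improves on them.

\begin{theorem}[No baseline does better]
\label{t:converse}
Suppose that \textup{(A0)} holds.

\pt{(i)} Suppose that $\gamma\rs>1$ and that each $\cP(x)$ has at least two elements. Then there is a non-empty open set of pairs $\chi=(\chi_1;\chi_2)$ for which $\psi=(1;\chi)$ satisfies \textup{(A1)} and has the following property. For each cost function there is an open half-space of initial conditions from which $\sd(Q^{\vartheta_t})\to\infty$ exponentially fast, under every baseline input.

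\pt{(ii)} Suppose that $\gamma\rc>1$. Then there are a cost function and a basis $(1;\chi_1;\chi_2)$ satisfying \textup{(A1)}, whose span contains a solution $H$ of \eqref{e:BE}, with the following property. The component $w_t$ of \eqref{e:flow} does not depend on the baseline input, and the vector representing $H$ is an unstable equilibrium.
\end{theorem}

Part (i) separates control from evaluation. By Theorem~\ref{t:TD}\,(ii), no such open set exists among bases satisfying (A2). The obstruction comes from the minimum in the definition of $\ul Q^\theta$.

\subsection{Bias and policy loss}

For an admissible policy $\phi$, let $Z_0\sim\varpi$ and use $\phi$ from time $1$ onwards. Let $J(\phi)=(1-\gamma)\sum_n\gamma^n\E[c(Z_n)]$ if $\gamma<1$, and let $J(\phi)$ be the long-run average cost if $\gamma=1$.

\begin{theorem}[Accuracy of the limit]
\label{t:bias}
In the setting of Theorem~\ref{t:Q}\,\textup{(ii)}, equation \eqref{e:BE} has a solution $H$. Suppose that the span of the basis contains the constants, and let $\cE=\min_\theta\sd(Q^\theta-H)$. Then any admissible policy $\hat\phi$ that is greedy for $Q^{\theta^*}$ satisfies
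\[
\sd(Q^{\theta^*}-H)\le\frac{2\,\cE}{\eps\sqrt p},\qquad
J(\hat\phi)-\min_\phi J(\phi)\le\frac{6\,\cE}{\eps^2p^{3/2}} .
\]
\end{theorem}

In particular, if $H$ lies in the span then the limiting policy is optimal. The span need not be closed under the Bellman operator.

\section{Examples}
\label{s:ex}

\subsection{A two-state MDP}

Let $\sX=\sU=\{0,1\}$ and $X_{n+1}=U_n$. The training policy selects $u=1$ with probability $1/10$, and the policy to be evaluated always selects it. With $\chi(x,u)=u(1+3x)$ one finds
\[
\bar\chi=0.13,\qquad \tA=0.351\gamma-0.2331 .
\]
Thus $\tA>0$ for $\gamma\ge2/3$. By \eqref{e:det}, for $\gamma\in[2/3,1)$ the mean flow of TD(0) has a positive eigenvalue. The same is true of relative TD(0) for every pmf $\mu$ and every $\delta\ge0$.

Now take $b_n=3Q^{\theta_n}(1,1)-4Q^{\theta_n}(0,0)$, which is $k=(-1;12)$. Then
\[
\bar A_k=\begin{bmatrix}\gamma&1.3\gamma-12.13\\0.13\gamma&0.52\gamma-1.81\end{bmatrix}.
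\]
The trace is $1.52\gamma-1.81<0$ and the determinant is $\gamma\tA>0$. This one baseline gives convergence for every cost function and every $\gamma\in[2/3,1]$.

\subsection{Critical discount factors}

Let $\Gamma>0$ be the largest constant such that $\frac12\E[(g(Z_1)-g(Z_0))^2]\ge\Gamma\Var(g)$ for all $g$, in steady state.

\begin{proposition}
\label{t:est}
Suppose that \textup{(A0)} holds.

\pt{(i)} \textup{(No baseline.)} For Q-learning with $\gamma>5/6$, there is a one-dimensional basis for which the mean flow with $b_t\equiv0$ has unbounded solutions.

\pt{(ii)} \textup{(Rapid mixing.)} If $\Prob\{X_1=\cdot\mid Z_0=z\}\ge(1-q)\nu$ for some pmf $\nu$, some $q\in[0,1]$ and all $z$, then $\rc\le\sqrt{q/p}$.

\pt{(iii)} \textup{(Conservative improvement.)} If $\sum_u[\phi(u\mid x)-\breve\phi(u\mid x)]^2/\breve\phi(u\mid x)\le\Gamma/8$ for all $x$ and all admissible $\phi$, then $\rc\le1-\Gamma/2$.

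\pt{(iv)} \textup{(Bottlenecks.)} For Q-learning, if some $S\subset\sX$ has $0<\Prob\{X_0\in S\}\le1/2$ and $\Prob\{X_1\notin S\mid X_0\in S\}\le1/64$ in steady state, then $\rs\ge41/40$.
\end{proposition}

\subsection{Discussion}

When $q<p$, parts (i) and (ii) show that the baseline changes the behavior of Q-learning qualitatively. Without it the algorithm is unstable for some basis at large $\gamma$. With it the algorithm converges for every basis and every $\gamma\in[0,1]$.

Part (iii) applies to every model satisfying (A0), however slowly it mixes. Optimization over a $\chi^2$-neighborhood of the training policy converges for all bases, and the size of the neighborhood does not depend on $\gamma$.

Part (iv) marks the limit of the method. In \emph{every} model with such a bottleneck, once $\gamma>40/41$ there is an open set of bases for which no baseline stabilizes the mean flow of Q-learning.

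\section{Conclusions}
\label{s:conc}

For almost every parameterization, a scalar shift of the cost is enough to stabilize off-policy TD learning. For Q-learning a baseline succeeds for all bases up to an exact threshold, and the stationary distribution attains that threshold.

Three limitations should be stated. First, no bound is claimed on $\|k\|$ or on the time of the last switch in \eqref{e:switch}. Single-input pole assignment can be very badly conditioned \cite{mehxu96}, so the transients may be large, and \eqref{e:switch} is offered as a proof that no model is needed. Second, Theorem~\ref{t:converse} concerns the mean flow, so it does not cover a baseline that is correlated with the current state. Third, the cases $\gamma\rs=1$ and $\gamma\rc=1$ are not decided, and parameter-dependent training is not treated.

\appendix
\section{Appendices}

\subsection{Stochastic approximation}

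The process $\Phi_{n+1}=(Z_n,X_{n+1})$ is an irreducible and aperiodic Markov chain on the finite set of possible transitions. Let $\pi$ be its invariant pmf. By Poisson's equation, $\mathbf 1\{\Phi_n=y\}-\pi(y)$ is the sum of a bounded martingale difference and a bounded telescoping term. The step-sizes are decreasing and square summable. Hence, with probability one,
\begin{equation}
\sum_n\alpha_n\,[\mathbf 1\{\Phi_n=y\}-\pi(y)]\quad\text{converges for every }y .
\label{e:series}
\end{equation}

Fix a sample path on which \eqref{e:series} holds. Consider any recursion
\[
\theta_{n+1}=\theta_n+\alpha_{n+1}[F(\theta_n,\Phi_{n+1})+e_n]
\]
in which each $F(\cdot,y)$ is $L$-Lipschitz, $\|F(0,y)\|\le L$, and $\|e_n\|\le\beta_n(1+\|\theta_n\|)$ with $\beta_n\to0$. Write $\bar F=\sum_y\pi(y)F(\cdot,y)$. The next lemma is the usual ODE comparison, with the uniformity that the switching rule requires.

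\begin{lemma}
\label{l:SA}
\pt{(i)} For each $h\in(0,1]$ there is $n_h$, depending only on $h$, the sample path, the step-sizes and $\{\beta_n\}$, with the following property. If $n_h\le n\le m$ and $t:=\sum_{n<i\le m}\alpha_i\le h$, then
\begin{equation}
\|\theta_m-\theta_n-t\bar F(\theta_n)\|\le Ch^2(1+\|\theta_n\|),
\label{e:window}
\end{equation}
where $C$ depends only on $L$.

\pt{(ii)} Let $V(\theta)=(\theta-\theta^\circ)^\T M(\theta-\theta^\circ)$ with $M>0$. Suppose that $(\theta-\theta^\circ)^\T M\bar F(\theta)\le a_0-aV(\theta)$ for all $\theta$, with $a>0$ and $a_0\ge0$. Then $\limsup_nV(\theta_n)\le a_0/a$, and
\[
\sup_{m\ge n}\|\theta_m\|\le C'(1+\|\theta_n\|),\qquad n\ge n'.
\]
The constants $C'$ and $n'$ do not depend on the initial condition. They depend on $F$ only through $L,M,a,a_0$ and a bound on $\|\theta^\circ\|$.
\end{lemma}

\head{Proof}
Choose $n_h$ so that, from this time on, $\alpha_i\le h/2$ and $\beta_i\le h$. By \eqref{e:series} we may also require that, for $n_h\le n\le m$,
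\[
\sum_y\Big|\sum_{n<i\le m}\alpha_i[\mathbf 1\{\Phi_i=y\}-\pi(y)]\Big|\le h^2 .
\]
Gronwall's inequality gives $\|\theta_i-\theta_n\|=O(h)(1+\|\theta_n\|)$ for $n\le i\le m$. In the sum of the increments, discard the terms $e_i$, replace each $\theta_i$ by $\theta_n$, and then replace $F$ by $\bar F$. Each of these three steps costs $O(h^2)(1+\|\theta_n\|)$, which proves (i).

For (ii), divide the times after any $n\ge n_h$ into consecutive windows with $t\in[h/2,h]$. By \eqref{e:window}, the values $V$ and $V_+$ at the two ends of a window satisfy
\[
V_+\le V+2t(a_0-aV)+C_1ht(1+V).
\]
For small $h$ the right-hand side is a convex combination of $V$ and $V_h=(2a_0+C_1h)/(2a-C_1h)$, with weight at least $ah/2$ on $V_h$. At the ends of the windows, $V$ therefore never exceeds $\max(V(\theta_n),V_h)$, and its upper limit is at most $V_h$. Inside a window the parameter moves by $O(h)(1+\|\theta\|)$. One fixed small $h$ gives the uniform bound, and letting $h\downarrow0$ gives the upper limit. \qed

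\subsection{Proof of Theorem~\ref{t:TD}}

Two facts from linear systems theory are needed \cite{sontag98}. Call an eigenvalue of a real matrix $A$ \emph{uncontrollable} for a real vector $y$ if it has a left eigenvector $v$, possibly complex, with $v^\T y=0$. If every uncontrollable eigenvalue has negative real part, then $A-yk^\T$ is Hurwitz for some real $k$. If there is no uncontrollable eigenvalue, then the characteristic polynomial of $A-yk^\T$ can be assigned arbitrarily.

We also need the theorem of \cite{choi12} with a positive diagonal matrix, so a proof is included.

\begin{lemma}
\label{l:distinct}
For each invertible real matrix $B$ there is a positive diagonal matrix $D$ such that $DB$ has distinct eigenvalues.
\end{lemma}

\head{Proof}
Use induction on the size $m$ of $B$. If all principal minors of orders $1,\dots,m-1$ vanish, the characteristic polynomial is $x^m+(-1)^m\det B$, and $D=I$ will do.

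Otherwise, permute the indices so that a proper leading block $B_{11}$, of size $l$, is invertible. Its Schur complement $B'=B_{22}-B_{21}B_{11}^{-1}B_{12}$ is also invertible. Choose $D_1$ and $D_2$ for these two matrices by induction, and let $D=\diag(D_1,\kappa D_2)$. As $\kappa\downarrow0$, there are $l$ eigenvalues of $DB$ converging to those of $D_1B_{11}$, which are distinct and non-zero. Also, locally uniformly in $x$,
\[
\kappa^{l-m}\det(DB-\kappa xI)\longrightarrow\det(D_1B_{11})\det(D_2B'-xI).
\]
So the other eigenvalues are $\kappa(x_j+o(1))$, where the $x_j$ are the distinct eigenvalues of $D_2B'$. \qed

\medskip
Let $N=[-\bar\chi\ \ I]$. Then $N\psi=\chi-\bar\chi$ and $N\bar\psi=0$. The parameter $r$ contributes only a constant to the temporal difference. Consequently,
\begin{equation}
N\bar f(\theta)=\tA(w-w^*),\qquad N\bar A_k=[\,0\ \ \tA\,]\quad\text{for every }k .
\label{e:N}
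\end{equation}
The top left entry of $\bar A_k$ is $\gamma-1-k_1$, so row reduction gives \eqref{e:det}. Applying $N$ to \eqref{e:flow} gives
\begin{equation}
\frac{d}{dt}w_t=\tA(w_t-w^*)+\bar\chi\,\frac{d}{dt}r_t .
\label{e:w}
\end{equation}

\emph{(a) implies (b).} If $v^\T\tA=\lambda v^\T$ and $v^\T\bar\chi=0$, then \eqref{e:w} gives $v^\T(w_t-w^*)=e^{\lambda t}v^\T(w_0-w^*)$ for every input. So (a) forces $\operatorname{Re}\lambda<0$.

\emph{(b) implies (c).} Let $\lambda$ be an eigenvalue of $\bar A$ that is uncontrollable for $\bar\psi$. Its left eigenvector annihilates $\bar\psi$, and so has the form $v^\T N$ with $v\ne0$. By \eqref{e:N}, the eigenvector equation reads
\[
[\,0\ \ v^\T\tA\,]=\lambda\,[-v^\T\bar\chi\ \ v^\T].
\]
Thus $v^\T\tA=\lambda v^\T$. Invertibility of $\tA$ gives $\lambda\ne0$, and then $v^\T\bar\chi=0$. We have shown that $\lambda$ is an eigenvalue of $\tA$ that is uncontrollable for $\bar\chi$. Under (b) it has negative real part, and (c) follows.

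\emph{(c) implies (a).} With $b_t=k^\T\vartheta_t$ the flow converges to its equilibrium. By \eqref{e:N}, any equilibrium has $w=w^*$.

For (ii), let $S=\diag(s)$. The change of basis replaces $\tA$ by $S\tA S$, and $\bar\chi$ by $S\bar\chi+o$. The matrices $S\tA S$ and $S^2\tA$ have the same characteristic polynomial. Its discriminant is a polynomial in $s$, which is not identically zero by Lemma~\ref{l:distinct}.

For almost every $s$, then, $S\tA S$ is invertible and has just $d-1$ left eigendirections. For such an $s$ and almost every $o$, none of them annihilates $S\bar\chi+o$. By the argument above, the new matrix $\bar A$ has no uncontrollable eigenvalue. Fubini's theorem and pole assignment complete the proof. \qed

\subsection{Proof of Theorem~\ref{t:TDconv}}

Fix $k^\circ$ with $\bar A_{k^\circ}$ Hurwitz. There are a matrix $M>0$ and a closed ball $\mathcal K$ centered at $k^\circ$ such that $\bar A_k^\T M+M\bar A_k\le-I$ for $k\in\mathcal K$. The corresponding equilibria are bounded. Hence Lemma~\ref{l:SA}\,(ii) applies with $a_0=0$, and with the same constants for every $k\in\mathcal K$.

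Part (ii) follows on taking $k^\circ=k$ and $e_n=-\psi(Z_n)(k_n-k)^\T\theta_n$.

For (i), note that with probability one $K_j\in\mathcal K$ for infinitely many $j$. Suppose that all $\tau_j$ are finite. Choose $j>C'$ with $K_j\in\mathcal K$ and $\tau_j\ge n'$. Apply Lemma~\ref{l:SA}\,(ii) to the recursion that starts at time $\tau_j$ and keeps $K_j$ forever. It never crosses the threshold in \eqref{e:switch}, so $\tau_{j+1}=\infty$, a contradiction. There is therefore a final vector $K$, and the iterates are bounded.

The vector $K$ need not lie in $\mathcal K$, so convergence requires a further argument. The polynomial
\[
k\mapsto\det(\bar A_k\otimes I+I\otimes\bar A_k)
\]
vanishes whenever $\bar A_k$ has an eigenvalue on the imaginary axis, and it is non-zero at $k^\circ$. With probability one, no $\bar A_{K_j}$ has such an eigenvalue.

Let $\tilde\theta_n$ be the deviation from the equilibrium for $K$. By \eqref{e:window} and boundedness, across each sufficiently late window with $t\in[h/2,h]$,
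\[
\tilde\theta_m=e^{t\bar A_K}\tilde\theta_n+O(h^2).
\]
Choose norms on the stable and unstable subspaces of $\bar A_K$, and $a>0$, so that $e^{t\bar A_K}$ contracts the first by $e^{-at}$ and expands the second by $e^{at}$. The stable component then has upper limit $O(h)$. The unstable component is eventually $O(h)$, since otherwise it would grow without bound. Letting $h\downarrow0$ gives $\tilde\theta_n\to0$, and the limit has $w=w^*$ by \eqref{e:N}.

For (iii) we use the following case of the averaging theorem of \cite{bcdkm25}, restated for finite chains in \cite[Section~2]{meyn23}. Consider an affine recursion driven by a finite, irreducible and aperiodic Markov chain, with Hurwitz mean matrix $A$ and $1/2<\rho<1$. The mean-square error matrix of the averaged iterates, multiplied by $n$, converges to $A^{-1}\Sigma A^{-\T}$. Here $\Sigma$ is the sum of the autocovariances of the update direction at the equilibrium.

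At the equilibrium, the first coordinate of the mean flow shows that $\cD_{n+1}-b_n$ has mean zero. The update direction is therefore $\psi(Z_n)\cD^*_{n+1}$ for every $k$, and $N\Sigma N^\T=\widetilde\Sigma$. From \eqref{e:N} we have $[\,0\ \ I\,]\bar A_k^{-1}=\tA^{-1}N$, which gives \eqref{e:cov}.

Finally, the Hurwitz property is open in $\gamma$, and it implies invertibility of $\tA$ by \eqref{e:det}. The right-hand side of \eqref{e:cov} is continuous in $\gamma$ wherever $\tA$ is invertible. \qed

\subsection{Proof of Theorem~\ref{t:Q}}

Each input has probability at least $p$. Therefore, for every $g$, in steady state,
\begin{equation}
\E\Big[\max_u|g(X_1,u)-\varpi(g)|^2\Big]\le\Var(g)/p .
\label{e:max}
\end{equation}

\begin{lemma}
\label{l:drift}
Suppose that $\min_ug(x,u)\le v(x)\le\max_ug(x,u)$ for all $x$, and that $\gamma\Cov(g,Pv)\le(1-\eps)\Var(g)$. If $\delta\ge1/(p\eps)$, then
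\[
\langle g,\ \gamma Pv-g-\delta\varpi(g)\rangle\le-\tfrac{\eps}{2}\|g\|_\varpi^2 .
\]
\end{lemma}

\head{Proof}
Let $m=\varpi(g)$ and $\sigma=\sd(g)$. By \eqref{e:max}, $|\varpi(Pv)-m|\le\sigma/\sqrt p$. The left-hand side equals
\[
\gamma\Cov(g,Pv)-\sigma^2+\gamma m\,[\varpi(Pv)-m]-(1-\gamma+\delta)m^2 .
\]
This is at most
\[
-\eps\sigma^2+\frac{|m|\sigma}{\sqrt p}-\frac{m^2}{p\eps}\ \le\ -\frac\eps2\sigma^2-\frac{m^2}{2p\eps}\ \le\ -\frac\eps2(\sigma^2+m^2).
\]
\qed

For (i), take $g=Q^\theta$ and $v=\ul g$. The lemma gives
\begin{equation}
\theta^\T\bar f_\delta(\theta)\le\|c\|_\varpi\|g\|_\varpi-\tfrac\eps2\|g\|^2_\varpi\le\frac{\|c\|_\varpi^2}{\eps}-\frac{\eps\lambda_0}{4}\|\theta\|^2 .
\label{e:one}
\end{equation}
The vector field is continuous and points inwards on large spheres, so it has a root by Brouwer's theorem. Apply Lemma~\ref{l:SA}\,(ii) with $\bar F=\bar f_\delta$, $M=I$, $\theta^\circ=0$ and
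\[
e_n=-\delta\,\psi(Z_n)(\bar\psi_n-\bar\psi)^\T\theta_n .
\]
This is permitted because $\bar\psi_n\to\bar\psi$ a.s., and it yields the stated bound.

For (ii), take $g=Q^\theta-Q^{\theta'}$ and $v=\ul Q^\theta-\ul Q^{\theta'}$. If $\phi$ and $\phi'$ are the two greedy policies, then $g_\phi\le v\le g_{\phi'}$. The quantity $\Cov(g,Pv)$ is linear in $v$. It therefore does not decrease when each $v(x)$ is replaced by the appropriate endpoint. The endpoints chosen define an admissible policy, so $\Cov(g,Pv)\le\rc\Var(g)$. Lemma~\ref{l:drift} gives
\begin{equation}
(\theta-\theta')^\T[\bar f_\delta(\theta)-\bar f_\delta(\theta')]\le-a\|\theta-\theta'\|^2,\qquad a=\eps\lambda_0/2 .
\label{e:two}
\end{equation}
Uniqueness of the root follows, and Lemma~\ref{l:SA}\,(ii) with $\theta^\circ=\theta^*$ gives convergence.

It remains to bound $x_n=\E\|\tilde\theta_n\|^2$, where $\tilde\theta_n=\theta_n-\theta^*$. All constants below are independent of $\gamma$. This is because the Lipschitz constants are bounded over $\gamma\in[0,1]$, and $\|\theta^*\|$ is bounded by \eqref{e:one}.

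First consider $e_n$. Poisson's equation and Azuma's inequality give $\E\|\bar\psi_n-\bar\psi\|^2=O(1/n)$. They also show that $\Prob\{\|\bar\psi_n-\bar\psi\|>\kappa\}$ decays exponentially in $n$ for each $\kappa>0$. On every sample path, $\|\theta_n\|\le C\exp(C\sum_{i\le n}\alpha_i)=e^{o(n)}$. We have
\[
2\tilde\theta_n^\T e_n\le C\|\bar\psi_n-\bar\psi\|\,(\|\tilde\theta_n\|+\|\tilde\theta_n\|^2).
\]
Apply Young's inequality to the first term. Split the second according to whether $\|\bar\psi_n-\bar\psi\|\le\kappa$, with $\kappa$ small. The result is
\[
\E[2\tilde\theta_n^\T e_n]\le\tfrac a2x_n+C\alpha_{n+1}.
\]

Next, let $G(\theta,\cdot)$ be the zero-mean solution of Poisson's equation
\[
G(\theta,y)-\E[G(\theta,\Phi_{n+1})\mid\Phi_n=y]
=2(\theta-\theta^*)^\T\big\{\E[F(\theta,\Phi_{n+1})\mid\Phi_n=y]-\bar f_\delta(\theta)\big\}.
\]
It is a fixed linear image of the right-hand side. Hence
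\[
|G(\theta_n,y)|\le C(1+\|\tilde\theta_n\|^2),\qquad
|G(\theta_{n+1},y)-G(\theta_n,y)|\le C\alpha_{n+1}(1+\|\tilde\theta_n\|^2).
\]
Put $W_n=x_n+\alpha_{n+1}\E[G(\theta_n,\Phi_n)]$. Using \eqref{e:two} and $\alpha_{n+1}-\alpha_{n+2}=O(\alpha_{n+1}^2)$, we obtain for all large $n$,
\[
W_{n+1}\le W_n-\tfrac32a\,\alpha_{n+1}x_n+C\alpha_{n+1}^2(1+x_n)\le(1-a\alpha_{n+1})W_n+C_2\alpha_{n+1}^2 .
\]
If $\rho<1$, or if $\rho=1$ and $a\alpha_1>1$, induction gives $W_n\le C\alpha_n$. Since $x_n\le2W_n+C\alpha_n$ for large $n$, the bound follows. \qed

\subsection{Proof of Theorem~\ref{t:converse}}

\head{Part (i)}
The first feature will be a function $g$ that violates the threshold. The second is constructed so that the baseline cannot reverse the growth of the coefficient of $g$.

\emph{Step 1: the first feature.} Fix a non-constant function $v_0$ of the state alone, with mean zero. By irreducibility, $\gamma Pv_0-v_0$ is non-zero, and it has mean zero. The set of zero-mean functions $g$ with $\langle g,\gamma P\ul g-g\rangle>0$ is relatively open, and it is non-empty because $\gamma\rs>1$. Choose $g$ in this set with
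\[
\ell:=\langle g,\gamma Pv_0-v_0\rangle\ne0 .
\]
For any function $Q$ on $\sZ$ define
\[
\Lambda(Q)=\langle g,\gamma P\ul Q-Q\rangle=\gamma\sum_xm(x)\ul Q(x)-\langle g,Q\rangle,
\qquad m(x)=\E[g(Z_0)\mathbf 1\{X_1=x\}].
\]
The functional $\Lambda$ is continuous and positively homogeneous. It is unchanged when a constant is added to $Q$, and $\Lambda(Q+tv_0)=\Lambda(Q)+t\ell$. Since $\Lambda(g)>0$, the function $m$ is not identically zero. It sums to zero, so $m(x_0)<0$ for some $x_0$.

\emph{Step 2: the second feature.} Let $h_0(x_0,\cdot)$ be the difference of two distinct elements of $\cP(x_0)$, and let $h_0$ vanish at all other states. These two pmfs give different averages to $h_0(x_0,\cdot)$. Because $m(x_0)<0$, the function
\[
\xi(s)=\Lambda(g+sh_0)
\]
is convex and piecewise linear, and its extreme slopes satisfy $\sigma_-<\sigma_+$.

For $\sigma\in[\sigma_-,\sigma_+]$, the minimum of $\xi(s)-\sigma s$ is attained at one of the finitely many breakpoints of $\xi$. This minimum is therefore continuous in $\sigma$. It equals $\xi(0)>0$ when $\sigma$ is a subgradient of $\xi$ at zero. Hence it is positive for some $\sigma$ strictly between $\sigma_-$ and $\sigma_+$.

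Let $h=h_0-(\sigma/\ell)v_0+\text{const}$, with the constant chosen so that $\varpi(h)=1$. Then
\[
\Lambda(g+sh)=\xi(s)-\sigma s>0,\qquad\Lambda(h)=\sigma_+-\sigma>0,\qquad\Lambda(-h)=\sigma-\sigma_->0 .
\]
By homogeneity,
\begin{equation}
\Lambda(w_1g+w_2h)>0\qquad\text{whenever } w_1\ge0\text{ and }w\ne0 .
\label{e:half}
\end{equation}
Since $\Lambda$ vanishes on constants, the functions $1,g,h$ are linearly independent.

\emph{Step 3: divergence.} Let $\chi$ be near $(g;h)$, so that (A1) holds, and set $\zeta=(1;-\bar\chi_1/\bar\chi_2)$. The function $\zeta^\T\chi$ has mean zero. For every baseline input, $Y_t=\zeta^\T w_t$ therefore satisfies
\[
\frac{d}{dt}Y_t=\langle\zeta^\T\chi,c\rangle+\Lambda_\chi(w_t),\qquad
\Lambda_\chi(w)=\big\langle\zeta^\T\chi,\ \gamma P\,\ul{w^\T\chi}-w^\T\chi\big\rangle .
\]
At $\chi=(g;h)$ we have $\zeta=(1;0)$, and \eqref{e:half} says that $\Lambda_\chi$ is positive on the compact set $\{\|w\|=1,\ \zeta^\T w\ge0\}$. Both $\zeta$ and $\Lambda_\chi(w)$ are continuous in $(\chi,w)$. Hence there is $a>0$ such that, for all $\chi$ in a neighborhood of $(g;h)$,
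\[
\Lambda_\chi(w)\ge a\,\zeta^\T w\qquad\text{whenever }\zeta^\T w\ge0 .
\]
If $aY_0>|\langle\zeta^\T\chi,c\rangle|$, then $Y_t$ grows exponentially. So does $\sd(Q^{\vartheta_t})$, because the covariance matrix of $\chi$ is positive definite.

\head{Part (ii)}
Choose an admissible $\phi$ and a zero-mean $g$ with $\langle g,\gamma Pg_\phi-g\rangle>0$. This expression is affine in each $\phi(\cdot\mid x)$, so each may be taken to be a vertex of the convex hull of $\cP(x)$. There is then a non-empty open set of functions $H$ for which $\phi$ is the unique greedy policy. Choose such an $H$ that is linearly independent of $1$ and $g$, and subtract its mean.

Let $c=H-\gamma P\ul H$, so that $H$ solves \eqref{e:BE}. Let $\chi=(g;\kappa H)$ with $\kappa>0$. Since $\bar\chi=0$, the dynamics of $w_t$ involve neither $r_t$ nor $b_t$. The vector $(0;1/\kappa)$ represents $H$ and is an equilibrium. Near it the vector field is affine, and its Jacobian has trace
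\[
\langle g,\gamma Pg_\phi-g\rangle+\kappa^2\langle H,\gamma PH_\phi-H\rangle .
\]
This is positive for small $\kappa$, so the equilibrium is unstable. \qed

\subsection{Proof of Theorem~\ref{t:bias}}

Theorem~\ref{t:Q} applied to the tabular basis gives a solution $H$ of \eqref{e:BE}.

Let $e=Q^{\theta^*}-H$ and $v=\ul Q^{\theta^*}-\ul H$. The function $\gamma Pv-e$ differs by a constant from the Bellman error of $Q^{\theta^*}$. Since $\bar f_\delta(\theta^*)=0$ and the span contains the constants, this function is uncorrelated with every $Q^\theta$. As in the proof of \eqref{e:two}, $\Cov(e,Pv)\le\rc\Var(e)$. Hence, for every $\theta$,
\[
\eps\Var(e)\le\Cov(e,\,e-\gamma Pv)=\Cov(Q^\theta-H,\,e-\gamma Pv)\le\sd(Q^\theta-H)\,(1+p^{-1/2})\sd(e),
\]
where the last step uses \eqref{e:max}. This proves the first bound.

For an admissible $\phi$, let $\omega$ be the density with respect to $\varpi$ of its normalized discounted occupation measure. For $\gamma=1$ use the Ces\`aro limit of the laws of $Z_n$. In both cases $J(\phi)=\langle\omega,c\rangle$, and
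\begin{equation}
\langle\omega,\,g-\gamma Pg_\phi\rangle=(1-\gamma)\varpi(g)\qquad\text{for all }g .
\label{e:occ}
\end{equation}
Take $g=\omega$, and use $\varpi(\omega)=1$ together with \eqref{e:max}:
\[
\eps\Var(\omega)\le\Cov(\omega,\,\omega-\gamma P\omega_\phi)=\gamma\,[\varpi(P\omega_\phi)-1]\le\sd(\omega)/\sqrt p .
\]
It follows that $\|\omega\|_\varpi\le\sqrt2/(\eps\sqrt p)$.

Next, \eqref{e:BE} and \eqref{e:occ} give
\[
J(\phi)=\eta+(1-\gamma)\varpi(H)+\gamma\langle\omega,P(H_\phi-\ul H)\rangle .
\]
The last term is non-negative, and it vanishes for a policy that is greedy for $H$. It is therefore the loss of $\phi$. Since $\hat\phi$ is greedy for $H+e$,
\[
0\le H_{\hat\phi}(x)-\ul H(x)\le2\max_u|e(x,u)-\varpi(e)| .
\]
By the Cauchy--Schwarz inequality and \eqref{e:max}, the loss of $\hat\phi$ is at most
\[
\frac{2\,\|\omega\|_\varpi\sd(e)}{\sqrt p}\le\frac{4\sqrt2\,\cE}{\eps^2p^{3/2}}\le\frac{6\,\cE}{\eps^2p^{3/2}} .
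\]
\qed

\subsection{Proof of Proposition~\ref{t:est}}

Parts (i) and (iv) use the same test function. Let $u_x$ be a least likely input at state $x$. For a set $S\subset\sX$, let $g(x,u_x)=-1$ and $g(x,u)=-1/2$ for $u\ne u_x$ when $x\in S$. Let $g$ vanish outside $S$. Then $\ul g=-\mathbf 1_S$. Write $s=\Prob\{X_0\in S\}$ and $\bar p=\Prob\{U_0=u_{X_0}\mid X_0\in S\}\le1/2$. We have
\[
\varpi(g)=-s(1+\bar p)/2,\qquad\varpi(g^2)=s(1+3\bar p)/4 .
\]

\pt{(i)} Take $S=\sX$ and $\psi=g$. For $\theta>0$, the slope of $\bar f$ is $\gamma(1+\bar p)/2-(1+3\bar p)/4$. This is positive when $\gamma>5/6$.

\pt{(iv)} The bottleneck gives $\langle g,P\ul g\rangle\ge s(1+\bar p)/2-s/64$. Therefore
\[
\Cov(g,P\ul g)-\Var(g)\ge s\Big[\tfrac14(1-\bar p)\big(1-s(1+\bar p)\big)-\tfrac1{64}\Big]\ge\frac s{64}.
\]
Since $\Var(g)\le5s/8$, we obtain $\rs\ge1+1/40$.

\pt{(ii)} Write the transition law as $(1-q)\nu+qP'$, and let $X'$ have law $\varpi P'$. For any function $v$ of the state,
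\[
\Var(Pv)=q^2\Var(P'v)\le q^2\Var(v(X'))\le q\Var(v(X_1)).
\]
The last step holds because the law of $X_1$ is a mixture in which $\varpi P'$ has weight $q$. Take $v=g_\phi$, and apply \eqref{e:max} and the Cauchy--Schwarz inequality.

\pt{(iii)} Let $D=\frac12\E[(g(Z_1)-g(Z_0))^2]$ and $v=g_\phi-g_{\breve\phi}$. The Cauchy--Schwarz inequality gives $v(x)^2\le(\Gamma/8)\Var(g(Z_1)\mid X_1=x)$. The input $U_1$ is independent of $Z_0$ given $X_1$, so the mean of this conditional variance is at most $2D$. Hence $\E[v(X_1)^2]\le\Gamma D/4$. Since $\Var(g)\le D/\Gamma$, it follows that $\Cov(g,Pv)\le D/2$. Consequently,
\[
\Cov(g,Pg_\phi)=\Var(g)-D+\Cov(g,Pv)\le\Var(g)-D/2\le(1-\Gamma/2)\Var(g).
\]
\qed

\end{document}
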